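# Safe Reinforcement Learning with Data-Driven Dispersion Sets: Finite-Data Guarantees without Excitation or a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Reinforcement Learning tunes the model and the disturbance set of a robust predictive controller, it is commonly required to keep them consistent with the observed transitions. We show that this is not enough: a learner that picks the best consistent parameters can violate the constraints on the order of $T^{1-2/(d+1)}$ times in $T$ steps, where $d$ is the number of regressors. We then give a convex strengthening of the condition. With high probability, it never rejects a model that is valid with margin $\varepsilon$, and every learner fails at most $d^2$ times per constraint, up to factors polylogarithmic in $T/\varepsilon$. This holds for every bounded i.i.d. noise law and every feedback strategy, and the order $d^2$ is optimal. As an application, an unknown nonlinear system with known regressors can be controlled episodically with $\sqrt T$ regret and polylogarithmically many unsafe episodes, without knowing a safe policy.

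## I. Introduction

Robust Model Predictive Control (MPC) enforces its constraints as long as the next state falls in the set predicted by its model. Gros and Zanon [1] proposed to let Reinforcement Learning (RL) adjust this set for closed-loop performance, on the condition that it contains the transitions observed so far; see also [2]. They noted that finite data make the scheme safe only with some probability, and left that probability unquantified.

The difficulty is that the data come from the policy being learned. A learner is rewarded for models that underestimate the dispersion, and it steers the system to the places where they do so.

Existing guarantees do not cover this situation. Scenario theory [3], [4] allows arbitrary noise laws, but needs future regressors to be distributed like past ones. Convergence rates for set-membership estimation [5] need excitation, and noise with enough mass near the boundary of its support. Safe adaptive schemes [6]–[8] use prior knowledge of the noise and tighten the constraints to cover the estimation error. The mistake bounds of [9] prescribe the choice of model and scale with the inverse of a robustness margin. Adaptive conformal inference [10] controls an error frequency, but not the size of the sets.

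In this paper we ask whether one can leave RL free to use *any* correct model and still keep failures rare. We prove the following.

- A convex admissibility test achieves both goals. It also delivers a computable bound on the failure probability at every state-input pair (Theorem 1).
- No test that retains the correct models has a better dependence on $d$, up to logarithms (Theorem 2).
- The test yields $\sqrt T$ regret against the best robustly safe policy in a class, with polylogarithmically many unsafe episodes (Theorem 3).
- Data consistency alone allows polynomially many violations, even if the model is known in advance to accuracy $T^{-1/2}$ (Proposition 4).

The test uses regression quantiles [11], whose scores are distribution-free [12]. We also borrow Knight's identity [13], leverage-capping weights as in [14], and the determinant arguments of [15]. Analyses of regression quantiles usually assume a positive noise density at the quantile. The key observation here is that *every* law has, in each dyadic range of tail probabilities, a quantile that is regular on the scale of that range. This is exactly the scale on which the model must be accurate for safety, so the noise law cancels from the bound.

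Section II sets up the problem. Section III presents the test and Section IV proves its guarantees. Section V gives the lower bound. Section VI combines the test with learning, and Section VII compares it with data consistency on an example.

## II. Background on dispersion sets

### A. System and data

We observe transitions
$$s_t^+=\Theta_\star\phi_t+w_t,\qquad \phi_t=\phi(s_t,a_t),\qquad t=1,\dots,T. \tag{1}$$
Here $s_t\in\mathbb R^n$, the map $\phi$ into $\mathbb R^d$ is known and possibly nonlinear, and $\Theta_\star$ is unknown. A known additive term in (1) can be subtracted from the data. Resets are allowed, so $s_{t+1}$ need not equal $s_t^+$.

Let $\mathcal F_t$ contain everything observed or chosen up to and including $a_t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|x\|_V^2=x^\top Vx$. All selections are assumed measurable.

**Assumption 1.**

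a. The $w_t$ have a common law, and $w_t$ is independent of $\mathcal F_t$.

b. $|w_t|\le1$, and $|\phi|\le1$ on an operating region containing all $(s_t,a_t)$.

c. $\Theta_\star$ lies in a known closed convex set $\mathcal C_0\subseteq\{\|\Theta\|\le1\}$.

*Remark:* The noise law and its support $W_\star$ are unknown. The law may have atoms, gaps or arbitrarily thin tails. The unit bounds are a normalization: crude bounds only rescale $\varepsilon$ below, and so enter logarithmically.

### B. Models and failures

A *model* is a set-valued map $\hat X_+(s,a)\subseteq\mathbb R^n$. In [1] it is a nominal prediction plus a polytope,
$$\hat X_+(s,a)=\Theta_0\phi(s,a)+W, \tag{2}$$
and RL must respect the *data consistency* condition
$$s_\tau^+\in\hat X_+(s_\tau,a_\tau)\qquad\forall\,\tau<t. \tag{3}$$

Fix $\varepsilon\in(0,1]$ and let $\mathbb B$ be the unit ball. A model is *$\varepsilon$-valid* if
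$$\Theta_\star\phi(s,a)+W_\star+\varepsilon\mathbb B\subseteq\hat X_+(s,a)$$
on the operating region. This does not require $\Theta_0=\Theta_\star$.

An *admissibility rule* maps past data to a set of models. At each step, a *learner* selects an admissible model, an input $a_t$, and a polyhedron $P_t\supseteq\hat X_+(s_t,a_t)$ given by at most $m$ inequalities. A *failure* occurs if $s_t^+\notin P_t$.

If $P_t$ is the state constraint set, a failure is a constraint violation. If $P_t$ is the predicted set (2), a failure is a falsification of the model. A feasible robust MPC step cannot violate any state constraint without such a falsification.

## III. Optimization-based admissibility test

Fix $\delta\in(0,1)$ and a finite set $\mathcal H$ of unit vectors in $\mathbb R^n$. A unit vector is *tested* if it lies within $\varepsilon/(8\sqrt nT)$ of $\mathcal H$. We require the normals of $P_t$ to be tested. Put
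$$D=d+1,\qquad \Lambda=\ln\frac{9nDT}{\varepsilon},\qquad \beta=4D\Lambda+\ln\frac{|\mathcal H|}{\delta},\qquad \lambda=\frac{\varepsilon^2}{nDT^2}.$$
Let $\Gamma=320\chi$, where $\chi\in\{1,\sqrt D\}$ selects one of two variants of the test.

The recorded data are dithered. Draw $\zeta_t$ independently and uniformly in $\varepsilon\mathbb B$, and set
$$y_t=s_t^++\zeta_t=\Theta_\star\phi_t+v_t,\qquad v_t=w_t+\zeta_t,\qquad \psi_t=(\phi_t,1).$$
The dither is not applied to the real system.

### A. Weights and risk map

The *levels* are the numbers $p\in\{2^{-3},2^{-4},\dots\}$ with $p\ge\Gamma^2\beta/T$. Each level has its own copy of the following quantities:
$$\ell=\frac1\Gamma\sqrt{\frac p\beta},\qquad V_t=\lambda I+\sum_{\tau<t}\omega_\tau^2\psi_\tau\psi_\tau^\top,\qquad \omega_t=\min\Big\{1,\frac{\ell}{\|\psi_t\|_{V_{\bar t}^{-1}}}\Big\}. \tag{4}$$
Here $\bar t\le t$ is the latest *refresh time*. A refresh occurs at time 1, and whenever $\det V_t$ exceeds twice its value at the previous refresh. Consequently,
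$$V_{\bar t}\preceq V_t\preceq2V_{\bar t},\qquad \|\omega_\tau\psi_\tau\|_{V_t^{-1}}\le\ell\quad(\tau<t),\qquad \ell^{-2}\le T. \tag{5}$$

A regressor $\phi$ is *covered* at level $p$ and time $t$ if $\|(\phi,1)\|_{V_{\bar t}^{-1}}\le\ell$ and at least $\beta/p$ samples $\tau<t$ have $\omega_\tau=1$. Let $\mathrm{risk}_t(\phi)$ be the smallest level at which $\phi$ is covered, or 1 if there is none. This map depends only on the past regressors.

### B. The test

Let $\mathcal A_p$ be the set of multiples of $1/T$ in $[2p,3p]$. At a refresh of level $p$, for each $h\in\mathcal H$ and $\alpha\in\mathcal A_p$, form the loss
$$L(\vartheta)=\sum_{\tau<\bar t}\omega_\tau\Big[(h^\top y_\tau-\vartheta^\top\psi_\tau)_+-\alpha\,(h^\top y_\tau-\vartheta^\top\psi_\tau)\Big].$$
Let $\hat\vartheta$ minimize $L$ on $\mathcal B=[-2,2]^D$. Write $V=V_{\bar t}$ and $\rho=4\sqrt{p\beta}$.

Define $\|x\|_\diamond=\|x\|_V$ if $\chi=1$, and $\|x\|_\diamond=\sqrt D\,\|V^{1/2}x\|_\infty$ if $\chi=\sqrt D$. In both cases $\|x\|_V\le\|x\|_\diamond\le\chi\|x\|_V$. Compute
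$$\gamma=\max_{\vartheta\in\mathcal B}\ \rho\|\vartheta-\hat\vartheta\|_\diamond\quad\text{s.t.}\quad L(\vartheta)-L(\hat\vartheta)\le\rho\|\vartheta-\hat\vartheta\|_\diamond, \tag{6}$$
and keep, until the next refresh, the polytope
$$\mathcal E_{p,h,\alpha}=\{\vartheta\in\mathcal B:\ L(\vartheta)\le L(\hat\vartheta)+\gamma\}.$$
For $\chi=\sqrt D$, the norm is a maximum of $2D$ linear forms, so (6) reduces to $2D$ linear programs.

The set of *witnesses* is the convex set
$$\mathcal C_t=\{\Theta\in\mathcal C_0:\ \forall\,p,h,\alpha\ \ \exists\,c\ \text{ with }(\Theta^\top h,c)\in\mathcal E_{p,h,\alpha}\}.$$
We declare a model *admissible* at time $t$ if some $\Theta\in\mathcal C_t$ satisfies
$$\Theta\phi(s,a)+(y_\tau-\Theta\phi_\tau)\in\hat X_+(s,a) \tag{7}$$
for all $\tau<t$ and all $(s,a)$ in the operating region.

Thus each past residual must be accommodated at every operating point. Taking $(s,a)=(s_\tau,a_\tau)$ recovers (3) for the dithered data.

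### C. Main result

Below, $C$ denotes a universal constant that may change from line to line.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the following hold for all $t\le T$.*

*a. $\Theta_\star\in\mathcal C_t$, and every $\varepsilon$-valid model is admissible.*

*b. For every admissible model, every $(s,a)$ in the operating region, and every polyhedron $P\supseteq\hat X_+(s,a)$ given by $m$ inequalities with tested normals,*
$$\mathbb P_w\big[\Theta_\star\phi(s,a)+w\notin P\big]\le10\,m\,\mathrm{risk}_t(\phi(s,a)), \tag{8}$$
*where $w$ is a fresh disturbance.*

*Moreover, every sequence of regressors satisfies*
$$\sum_{t=1}^T\mathrm{risk}_t(\phi_t)\le C\chi^2D\Lambda^2\beta. \tag{9}$$
*For every learner, with probability at least $1-2\delta$, the number of failures is at most $Cm\chi^2D\Lambda^2\beta$.*

Let $\tilde O$ hide factors polylogarithmic in the problem data, including $T$, $1/\varepsilon$ and $1/\delta$. For $\chi=1$, the theorem gives:

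- $\tilde O(md^2)$ failures if the $m$ normals are fixed and form $\mathcal H$;
- $\tilde O(md(d+n))$ failures if RL also moves the normals, as in [1]. In this case $\mathcal H$ is a net of the sphere, with $\ln|\mathcal H|\le Cn\Lambda$.

The variant $\chi=\sqrt D$ costs one more factor of $D$ and runs in polynomial time for fixed normals.

## IV. Safety certificate

We prove Theorem 1 in three steps. Fix $h\in\mathcal H$ and a level $p$. The density of $h^\top\zeta_t$ is at most $\sqrt n/\varepsilon$. Hence the tail function $F(x)=\mathbb P[h^\top v>x]$ is Lipschitz with that constant. For $u\in(0,1)$, let $Q(u)=\max\{x:F(x)=u\}\in[-2,2]$. Define
$$r=Q(p)-Q(4p)\ \ge\ \frac{3p\varepsilon}{\sqrt n}\ \ge\ \frac{3\varepsilon}{T\sqrt n}. \tag{10}$$
These quantities are used only in the analysis.

### A. A regular quantile

**Proposition 1.** *There is $\alpha_0\in[2p,3p]$ such that*
$$|F(Q(\alpha_0)+rz)-\alpha_0|\ge p|z|/3\qquad\forall\,|z|\le1. \tag{11}$$

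*Proof.* We use the covering argument behind the Hardy–Littlewood maximal inequality. Restrict $Q$ to $[p,4p]$ and extend it by constants. The resulting function is nonincreasing, with total drop $r$.

Call an open interval $I$ *steep* if the drop between its endpoints exceeds $3r|I|/p$. Disjoint steep intervals have total length at most $p/3$. Any finite family of intervals has a subfamily with the same union that splits into two disjoint families. Hence every compact subset of the union of the steep intervals has measure at most $2p/3$, and so does the union.

Choose $\alpha_0\in[2p,3p]$ outside this union. Then
$$|Q(u)-Q(\alpha_0)|\le\frac{3r}{p}|u-\alpha_0|\qquad\forall\,u\in[p,4p],$$
since otherwise a slight enlargement of the interval between $u$ and $\alpha_0$ would be steep.

For $z\in[0,1]$, take $u=\alpha_0-pz/3$. Then $Q(u)\le Q(\alpha_0)+rz$, so $F(Q(\alpha_0)+rz)\le u$. The case $z<0$ is symmetric. ∎

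### B. Concentration in closed loop

Define
$$g(e,x)=\int_0^x\big(\mathbf 1\{e>0\}-\mathbf 1\{e>x'\}\big)\,dx'.$$
This function is convex and 1-Lipschitz in $x$, satisfies $0\le g(e,x)\le|x|$, and is positively homogeneous in $(e,x)$. Let $e_\tau=h^\top v_\tau-Q(\alpha_0)$. Integrating (11) gives
$$\mathbb E\,g(e_\tau/r,z)\ge pz^2/6\qquad\forall\,|z|\le1. \tag{12}$$
For $u\in\mathbb R^D$, let $z_\tau$ denote $\omega_\tau u^\top\psi_\tau$ clipped to $[-1,1]$.

**Proposition 2.** *With probability at least $1-\delta$, the following hold simultaneously for all $h\in\mathcal H$, all levels $p$, all $t\le T$ and all $|u|\le\sqrt{T/\lambda}$.*

*a. For every $\alpha\in\mathcal A_p\cup\{\alpha_0\}$,*
$$\sum_{\tau<t}z_\tau\big(\mathbf 1\{h^\top v_\tau>Q(\alpha)\}-\alpha\big)\le3p\sum_{\tau<t}z_\tau^2+\beta.$$

*b. $\displaystyle\sum_{\tau<t}g(e_\tau/r,z_\tau)\ge\frac p{12}\sum_{\tau<t}z_\tau^2-\beta$.*

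*c. If at least $\beta/p$ samples $\tau<t$ have $\omega_\tau=1$, then one of them has $h^\top v_\tau>Q(p)$.*

*Proof.* First fix $h,p,\alpha,u$. Note that $\omega_\tau$ and $z_\tau$ are $\mathcal F_\tau$-measurable, and that $\alpha_0$ is deterministic.

Let $X_\tau$ be the summand on the left of (a). It is conditionally centred, satisfies $|X_\tau|\le1$, and has conditional variance at most $3pz_\tau^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum(X_\tau-3pz_\tau^2)$ is a supermartingale.

Likewise, (12) and $e^{-x}\le1-x/2$ on $[0,1]$ show that $\exp\sum\big(pz_\tau^2/12-g(e_\tau/r,z_\tau)\big)$ is a supermartingale. By Ville's inequality, each of (a) and (b) holds for all $t$, with $\beta-1$ in place of $\beta$, except with probability $e^{1-\beta}$. Statement (c) fails with probability at most $(1-p)^{\beta/p}\le e^{-\beta}$.

Now let $u$ range over a $1/(4T)$-net of the ball, of size at most
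$$(9T^{3/2}\lambda^{-1/2})^D\le e^{5D\Lambda/2}.$$
The difference between the two sides of (a), or of (b), is $2\sqrt2\,T$-Lipschitz in $u$. Passing from the net to the ball therefore costs at most 1.

There are at most $5T^2|\mathcal H|e^{5D\Lambda/2}$ events in total. Since $5eT^2\le e^{D\Lambda}$, the union bound and the definition of $\beta$ conclude the proof. ∎

### C. Accuracy of the witnesses

Put $\vartheta_\alpha=(\Theta_\star^\top h,Q(\alpha))\in\mathcal B$ and $R=r/(2\ell)$.

**Proposition 3.** *On the event of Proposition 2, at every refresh:*

*a. $\vartheta_\alpha\in\mathcal E_{p,h,\alpha}$ for all $\alpha\in\mathcal A_p$.*

*b. If $\alpha\in\mathcal A_p$ and $|\alpha-\alpha_0|\le1/T$, then every $\vartheta\in\mathcal E_{p,h,\alpha}$ satisfies $\|\vartheta-\vartheta_{\alpha_0}\|_V<R$.*

*Proof.* All sums run over $\tau<\bar t$. For $\alpha\in\mathcal A_p\cup\{\alpha_0\}$, let
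$$S_\alpha=\sum\omega_\tau\psi_\tau\big(\mathbf 1\{h^\top v_\tau>Q(\alpha)\}-\alpha\big).$$
If $S_\alpha\neq0$, apply Proposition 2a with
$$u=\sqrt{\beta/p}\;V^{-1}S_\alpha/\|S_\alpha\|_{V^{-1}}.$$
By (5), this $u$ lies in the required ball and no clipping occurs. Since $\sum z_\tau^2\le\beta/p$, we obtain
$$\|S_\alpha\|_{V^{-1}}\le4\sqrt{p\beta}=\rho. \tag{13}$$

For $\alpha\in\mathcal A_p$, the vector $-S_\alpha$ is a subgradient of $L$ at $\vartheta_\alpha$. Hence $L(\vartheta_\alpha)-L(\hat\vartheta)\le\rho\|\vartheta_\alpha-\hat\vartheta\|_\diamond$. So $\vartheta_\alpha$ is feasible in (6), and the right-hand side is at most $\gamma$. This proves (a).

For (b), let $\vartheta=\vartheta_{\alpha_0}+\Delta\in\mathcal B$. Knight's identity reads
$$L(\vartheta)-L(\vartheta_{\alpha_0})=\sum\omega_\tau\,g(e_\tau,\Delta^\top\psi_\tau)-\Delta^\top\Big(S_{\alpha_0}+(\alpha_0-\alpha)\sum\omega_\tau\psi_\tau\Big). \tag{14}$$
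By (5) and (13), the vector in parentheses has $V^{-1}$-norm at most $\rho+\ell\le5\rho/4$.

Suppose first that $\|\Delta\|_V=R$, and take $u=\Delta/r$. Then $\|u\|_V=1/(2\ell)$, so $u$ lies in the required ball and no clipping occurs. From $|\Delta|\le4\sqrt D$ and (10) we get $\lambda|u|^2\le2$. Thus $\sum z_\tau^2\ge1/(4\ell^2)-2$.

Convexity gives $\omega g(e,x)\ge g(e,\omega x)$ for $\omega\in[0,1]$. Proposition 2b then yields
$$\sum\omega_\tau\,g(e_\tau,\Delta^\top\psi_\tau)\ \ge\ r\sum g(e_\tau/r,z_\tau)\ \ge\ r\beta\Big(\frac{\Gamma^2}{48}-2\Big).$$
Since $\rho R=2\Gamma r\beta$ and $\Gamma=320\chi$, the quantity (14) is at least
$$r\beta\Big(\frac{\Gamma^2}{48}-2-\frac{5\Gamma}2\Big)>4\chi\Gamma r\beta=2\chi\rho R.$$
By convexity of $L$ along rays from $\vartheta_{\alpha_0}$, every $\vartheta\in\mathcal B$ with $\|\Delta\|_V\ge R$ satisfies
$$L(\vartheta)-L(\hat\vartheta)\ \ge\ L(\vartheta)-L(\vartheta_{\alpha_0})\ >\ 2\chi\rho\|\Delta\|_V. \tag{15}$$

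In particular, $\|\hat\vartheta-\vartheta_{\alpha_0}\|_V<R$. A point with $\|\Delta\|_V\ge R$ therefore has $\|\vartheta-\hat\vartheta\|_\diamond\le2\chi\|\Delta\|_V$, and by (15) it is infeasible in (6). It follows that $\gamma\le2\chi\rho R$. Applying (15) again excludes all such points from $\mathcal E_{p,h,\alpha}$. ∎

### D. Proof of Theorem 1

We work on the event of Proposition 2.

*Part (a).* Proposition 3a gives $\Theta_\star\in\mathcal C_t$. Its residuals $v_\tau$ lie in $W_\star+\varepsilon\mathbb B$ almost surely. Hence $\Theta_\star$ is a witness for every $\varepsilon$-valid model.

*Part (b).* We may assume that $\phi=\phi(s,a)$ is covered at level $p=\mathrm{risk}_t(\phi)$, since otherwise (8) is trivial. Let $\Theta$ be a witness. Let $\tilde h^\top x\le b$ be one of the inequalities of $P$, and take $h\in\mathcal H$ within $\varepsilon/(8\sqrt nT)$ of $\tilde h$.

Proposition 2c gives a sample $\tau<t$ with $\omega_\tau=1$ and $h^\top v_\tau>Q(p)$. Both $(\phi,1)$ and $\psi_\tau$ have $V_{\bar t}^{-1}$-norm at most $\ell$, and their last coordinates agree. Some $\alpha\in\mathcal A_p$ lies within $1/T$ of $\alpha_0$, so Proposition 3b gives
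$$|h^\top(\Theta_\star-\Theta)(\phi-\phi_\tau)|\le2\ell R=r. \tag{16}$$

Let $v=w+\zeta$ be a fresh dithered disturbance. By (7), the event $\tilde h^\top(\Theta_\star\phi+v)>b$ implies
$$\tilde h^\top\big[(\Theta_\star-\Theta)(\phi-\phi_\tau)+v-v_\tau\big]>0.$$
The bracket has norm at most 8. Replacing $\tilde h$ by $h$ and using (16), we find
$$h^\top v>Q(p)-r-\frac{\varepsilon}{\sqrt nT}=Q(4p)-\frac{\varepsilon}{\sqrt nT}.$$
This has probability at most $4p+1/T\le5p$.

The event $\tilde h^\top\zeta\ge0$ has probability $1/2$ and is independent of $w$. Hence $\mathbb P_w[\tilde h^\top(\Theta_\star\phi+w)>b]\le10p$. Summing over the inequalities of $P$ proves (8).

*Bound (9).* At each level,
$$\ln\frac{\det V_{T+1}}{\det V_1}\le D\ln\Big(1+\frac{2T}{D\lambda}\Big)\le3D\Lambda. \tag{17}$$
By (4) and (5), a step with $\omega_t<1$ increases $\ln\det V_t$ by at least $\ln(1+\ell^2/2)\ge\ell^2/3$. There are thus at most $9D\Lambda/\ell^2$ such steps. At most $\lceil\beta/p\rceil$ other steps have $\phi_t$ uncovered. So $\phi_t$ is uncovered at level $p$ at most $M/p$ times, where $M=10\Gamma^2D\Lambda\beta$.

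Steps with risk 1 contribute at most $8M$ to (9). This also holds if there are no levels, since then $T<8\Gamma^2\beta$. If $p/2$ is a level, steps with risk $p$ are uncovered at $p/2$ and contribute at most $2M$. The smallest level is below $2\Gamma^2\beta/T$ and also contributes at most $2M$. There are at most $\log_2T$ levels, which proves (9).

*Number of failures.* Let $I_t$ indicate a failure and let $q_t=\mathbb E[I_t\mid\mathcal F_t]$. The process $\exp\sum(I_t-2q_t)$ is a supermartingale. Except with probability $\delta$, we therefore have
$$\sum_tI_t\le2\sum_tq_t+\ln(1/\delta). \tag{18}$$
Combining (8), (9) and (18) completes the proof. ∎

## V. A limit on all admissibility rules

The next result shows that neither the factor $d^2$ nor a logarithmic dependence on $\varepsilon$ can be avoided.

**Theorem 2.** *Let $n=1$, $d\ge2$, $\phi(s,a)=a$ with $|a|\le1$, and $\varepsilon\le1/320$. Let $\mathcal C_0$ be the unit ball. Consider any rule, possibly randomized, that admits each $\varepsilon$-valid model with probability at least $1/2$ at each time, for every learner and every system satisfying Assumption 1. Then some learner and some such system produce at least*
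$$c\min\{T,\ d^2\ln(1/\varepsilon)\}$$
*failures in expectation, with $m=2$ and a universal $c>0$.*

*Proof.* The density $f_\sigma(x)=\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$ has Fisher information $\pi^2/\sigma^2$. Give the noise this density with $\sigma=160\varepsilon$. Draw the coordinates of $\theta_\star=\Theta_\star^\top$ independently from $f_{1/\sqrt d}$, so that $|\theta_\star|\le1$.

Let $\mathcal K_t$ be the set of $\theta$ for which the model $\theta^\top a+[-\sigma-\varepsilon,\sigma+\varepsilon]$ is admissible. By hypothesis, $\mathbb P[\theta_\star\in\mathcal K_t]\ge1/2$.

The learner works in stages $j=0,\dots,\lfloor\log_2(1/\sigma)\rfloor$ of $d^2$ steps each. If $\mathcal K_t$ contains two points more than $2^{-j}/40$ apart, it applies an input of norm $2^j\sigma$ along their difference. It then picks one of the two models by a fair coin, and takes $P_t$ to be the predicted interval. Otherwise it applies $a_t=0$, and we do not count the step.

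One of the two models has prediction error at least $\sigma/80=2\varepsilon$. That model fails whenever $w_t$ is within $\sigma/160$ of the appropriate end of its support. So each counted step fails with probability at least a universal $c_0>0$.

It remains to show that each step is counted with probability at least $1/4$. We use a variant of the van Trees argument [17]. Condition on the internal randomness of the rule and the learner, and let $f$ be the joint density of $\theta_\star$ and the observations before a time $t$ in stage $j$. The score of $f$ is the prior score plus a sum of martingale differences. Hence
$$\mathbb E|\nabla_\theta\ln f|^2\le\pi^2d^2\Big(1+\sum_{i=0}^j4^i\Big)\le25\,d^24^j.$$

For any estimator $\hat\theta$, the unit vector field $(\theta-\hat\theta)/|\theta-\hat\theta|$ has divergence $(d-1)/|\theta-\hat\theta|$. The density $f$ is continuously differentiable and compactly supported in $\theta$. Integration by parts gives
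$$\mathbb E\frac1{|\theta_\star-\hat\theta|}\le\frac{\mathbb E|\nabla_\theta\ln f|}{d-1}\le10\cdot2^j.$$
By Markov's inequality, $\mathbb P[|\theta_\star-\hat\theta|\le2^{-j}/40]\le1/4$.

Choose $\hat\theta\in\mathcal K_t$ whenever this set is nonempty. With probability at least $1/4$, the points $\hat\theta$ and $\theta_\star$ both lie in $\mathcal K_t$ and are more than $2^{-j}/40$ apart, so the step is counted. Summing over the steps proves the bound on average over $\theta_\star$, and hence for some $\theta_\star$. ∎

## VI. Safe RL steps

### A. Constrained gradient steps

Consider the models (2) with $W=\{w:h^\top w\le b_h\ \forall h\in\mathcal H\}$. Admissibility means that some $\Theta\in\mathcal C_t$ satisfies
$$\sup_{s,a}\,h^\top(\Theta-\Theta_0)\phi(s,a)+\max_{\tau<t}\,h^\top(y_\tau-\Theta\phi_\tau)\le b_h\qquad\forall\,h\in\mathcal H. \tag{19}$$
This is jointly convex in $(\Theta_0,b,\Theta)$. It can replace (3) in the projected policy gradient step of [1]. Theorem 1 applies whatever gradient estimates, step sizes and exploration are used. On its event, the projection never increases the distance to any $\varepsilon$-valid parameter.

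### B. Regret with few unsafe episodes

We now show that the test is compatible with learning the best safe policy. We use optimistic planning, as in [16], together with the new safety condition.

Consider $K$ episodes of length $H$ from a fixed initial state, with $T=KH$. Let $\Pi$ be a finite class of deterministic policies, for example all finite-precision tunings of an MPC scheme. Let $G(\pi,\Theta,\mathbf w)$ be the known cost of an episode with policy $\pi$, system matrix $\Theta$ and disturbances $\mathbf w\in(\mathbb R^n)^H$. Put $J(\pi,\Theta)=\mathbb E\,G(\pi,\Theta,\mathbf w)$.

A policy is *safe for $(\Theta,W)$* if all its trajectories with matrix $\Theta$ and disturbances in $W$ satisfy the constraints. The constraints may be arbitrary. Let $m=|\mathcal H|$, and let $W^\circ$ be the smallest polyhedron with normals $\mathcal H$ that contains $W_\star+\varepsilon\mathbb B$.

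**Assumption 2.**

a. $\mathbb Ew_t=0$, and $|\phi|\le1$ everywhere.

b. For all $\pi\in\Pi$ and $\Theta\in\mathcal C_0$, the cost $G$ lies in $[0,1]$ and is $L_G$-Lipschitz in $\mathbf w$ for the norm $\sum_i|w_i|$.

c. Some policy in $\Pi$, unknown to the learner, is safe for $(\Theta_\star,W^\circ)$.

Let $\pi^\circ$ minimize $J(\cdot,\Theta_\star)$ among the policies in (c). For episode $k$, starting at time $t_k$, define
$$U_k=I+\sum_{\tau<t_k}\phi_\tau\phi_\tau^\top,\qquad \nu^2=n\big(d\ln(1+T)+2\ln(n/\delta)\big),$$
$$\mathcal L_k=\Big\{\Theta:\ \Big\|\sum_{\tau<t_k}(s_\tau^+-\Theta\phi_\tau)\phi_\tau^\top U_k^{-1/2}\Big\|_F\le\nu\Big\}.$$
Let $W_k(\Theta)$ be the smallest polyhedron with normals $\mathcal H$ that contains all $y_\tau-\Theta\phi_\tau$ with $\tau<t_k$. Let $\mathbf w_i(\Theta)$ collect the residuals $s_\tau^+-\Theta\phi_\tau$ of episode $i$. For $k\ge2$, the learner selects $(\pi_k,\Theta_k)$ by solving
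$$\begin{aligned}\min_{\pi\in\Pi,\ \Theta\in\mathcal C_{t_k}\cap\mathcal L_k}\quad&\frac1{k-1}\sum_{i<k}G(\pi,\Theta,\mathbf w_i(\Theta))\\ \text{s.t.}\quad&\pi\text{ is safe for }(\Theta,W_k(\Theta))\end{aligned} \tag{20}$$
to accuracy $1/K$. In the first episode, or if (20) is infeasible, it uses any policy.

**Theorem 3.** *Under Assumptions 1 and 2, with $\chi=1$, the following holds with probability at least $1-5\delta$. At most $\tilde O(md^2)$ episodes violate a constraint, and the total cost exceeds $KJ(\pi^\circ,\Theta_\star)$ by at most*
$$\tilde O\Big(\sqrt{K(nd+\ln|\Pi|)}+L_G\,d\sqrt{nT}\Big).$$

*Proof.* *Feasibility.* By [15, Thm. 1], conditionally centred scalars $\eta_\tau\in[-1,1]$ satisfy
$$\Big\|\sum_{\tau<t_k}\eta_\tau\phi_\tau\Big\|_{U_k^{-1}}^2\le\ln\det U_k+2\ln(1/\delta')\qquad\forall\,k,$$
except with probability $\delta'$. Apply this to each coordinate of the noise with $\delta'=\delta/n$. It gives $\Theta_\star\in\mathcal L_k$ for all $k$. Also $\Theta_\star\in\mathcal C_{t_k}$ by Theorem 1, and $W_k(\Theta_\star)\subseteq W^\circ$. Hence $(\pi^\circ,\Theta_\star)$ is feasible in (20).

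*Safety.* The model $\Theta_k\phi+W_k(\Theta_k)$ is admissible at time $t_k$, and episode $k$ is safe unless this model is falsified. By (17), each level is refreshed $O(D\Lambda)$ times. The risk map therefore changes $O(D\Lambda^2)$ times in total.

At steps where the map has not changed since $t_k$, (8) bounds the conditional falsification probability by $10m\,\mathrm{risk}_t(\phi_t)$. By (9) and (18), these steps contain $\tilde O(md^2)$ falsifications. The remaining steps lie in $O(D\Lambda^2)$ episodes.

*Regret.* Let $\bar\nu=2\nu+2$. Both $\Theta_k$ and $\Theta_\star$ lie in $\mathcal L_k\cap\mathcal C_0$, so
$$\|(\Theta_k-\Theta_\star)U_k^{1/2}\|\le\bar\nu. \tag{21}$$
A trajectory with matrix $\Theta$ and disturbances $w_t$ is also a trajectory with matrix $\Theta'$ and disturbances $w_t+(\Theta-\Theta')\phi_t$. In particular, $G$ is $L_GH$-Lipschitz in $\Theta$.

Let $\mathbf w_i$ be the true disturbances of episode $i$. Hoeffding's inequality and a net of $\mathcal C_0$ give, except with probability $\delta$ and for all $k\ge2$, $\pi$ and $\Theta$,
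$$\Big|\frac1{k-1}\sum_{i<k}G(\pi,\Theta,\mathbf w_i)-J(\pi,\Theta)\Big|\le\xi_k=\tilde O\bigg(\sqrt{\frac{nd+\ln|\Pi|}{k-1}}\bigg).$$
We have $\sum_{\tau<t_k}\|\phi_\tau\|_{U_k^{-1}}^2\le d$. By (21), replacing $\mathbf w_i$ by $\mathbf w_i(\Theta_k)$ therefore changes the average by at most $L_G\bar\nu\sqrt{dH/(k-1)}$. Optimality in (20) yields
$$J(\pi_k,\Theta_k)\le J(\pi^\circ,\Theta_\star)+2\xi_k+L_G\bar\nu\sqrt{\frac{dH}{k-1}}+\frac1K. \tag{22}$$

Let $x_k$ be the sum of $\|\phi_t\|_{U_k^{-1}}^2$ over episode $k$. The same change of disturbances shows that the realized cost satisfies
$$G(\pi_k,\Theta_\star,\mathbf w_k)\le G(\pi_k,\Theta_k,\mathbf w_k)+\min\{1,\ L_G\bar\nu\sqrt{Hx_k}\}. \tag{23}$$
Since $\det U_{k+1}\ge(1+x_k)\det U_k$, we have $\sum_k\min\{1,x_k\}\le2d\ln(1+T)$. The last terms of (23) thus sum to at most
$$(1+L_G\bar\nu\sqrt H)\sqrt{2Kd\ln(1+T)}.$$
Finally, Azuma's inequality bounds $\sum_k[G(\pi_k,\Theta_k,\mathbf w_k)-J(\pi_k,\Theta_k)]$ by $\sqrt{2K\ln(1/\delta)}$, except with probability $\delta$. Summing (22) and (23) proves the claim. ∎

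## VII. Illustrative example

We compare the two rules on the scalar system
$$s^+=a_0+\theta_\star^\top\bar a+w,\qquad \theta_\star=0,$$
with $w$ uniform on $[-1,1]$. The inputs are $a_0\in\mathbb R$ and $\bar a$ in the unit ball of $\mathbb R^d$, $d\ge2$. The constraint is $s^+\le1$ and the stage cost is $-a_0$. The best safe input has $a_0=0$.

The models are $a_0+\theta^\top\bar a+(-\infty,b]$, with $|\theta|\le\kappa\le1$ and $|b|\le3$. The one-step robust MPC scheme applies $a_0=1-b+|\theta|$. The *greedy learner* selects the admissible parameters with the lowest cost.

**Proposition 4.** *Let $\kappa T\ge1$ and $\varepsilon\le1/(4T)$. Under data consistency, even with an extra margin $\varepsilon$ on $b$, the greedy learner violates the constraint at least $\frac1{10}(\kappa T)^{(d-1)/(d+1)}$ times in expectation.*

*Proof.* Let $N=(\kappa T)^{(d-1)/(d+1)}$ and $\eta=N/(2T)$. Then $2\varepsilon\le\eta\le\kappa/2$. The number of past samples with $w_\tau>1-\eta$ has mean at most $N/4$. It is therefore below $2N$ with probability at least $7/8$.

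To each such sample attach the cap $\{u:|u|=1,\ u^\top\bar a_\tau>1-\eta/\kappa\}$. A cap of angular radius $\varphi\le\pi/2$ has normalized area at most $\frac12\sin^{d-1}\varphi$. Each of these caps thus has area at most
$$\tfrac12(2\eta/\kappa)^{(d-1)/2}=\frac1{2N}.$$
With probability at least $7/8$, some unit vector $u$ lies outside all of them.

For $\theta=-\kappa u$, every past residual $w_\tau+\kappa u^\top\bar a_\tau$ is then at most $1+\kappa-\eta$. So $b=1+\kappa-\eta+\varepsilon$ is admissible, and the greedy learner applies $a_0\ge\eta/2$. The constraint is then violated with probability at least $\eta/4$. The expected total is at least $\frac78\cdot\frac{\eta T}4\ge N/10$. ∎

For $\kappa=1$, a constant fraction of the steps is unsafe until $T$ is exponential in $d$. For $\kappa=T^{-1/2}$, the usual accuracy of least squares, the number of violations is still polynomial in $T$.

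Under (7), with high probability, the same learner has $\tilde O(d^2)$ violations. It also applies $a_0\ge-\varepsilon$ at every step, because $(\theta,b)=(0,1+\varepsilon)$ remains admissible.

## VIII. Conclusion

We have quantified the finite-data safety of a robust MPC scheme whose model is tuned by RL. Consistency with past transitions can be exploited by a performance-driven learner. A convex test based on regression quantiles reduces the number of failures to $\tilde O(md^2)$ while retaining every $\varepsilon$-valid model, without excitation or knowledge of the noise law.

The analysis requires i.i.d. additive noise and a correct set of regressors. Outside the episodic setting, it counts failures but does not supply a recovery strategy if the MPC scheme becomes infeasible. The constants are large, and the planner (20) is nonconvex in general. The optimal dependence on $m$ and $n$ remains open, as does a polynomial-time test with order $d^2$ instead of $d^3$.
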